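# Hölder Selections of Minimal Values for Convex Set Optimization under the Lower Set Order: The Exponent $2/(m+1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how stably an exact minimal value of a convex set optimization problem can be chosen under the lower set less relation. The feasible set is a weakly compact convex subset of an arbitrary Banach space. The objective is Hausdorff cone-upper semicontinuous and has compact values in a fixed ball of $\mathbb R^m$. No strict convexity or growth condition is imposed. We construct one rule that assigns a minimal value to every such problem. In the Hausdorff distance, this value is Hölder continuous in the data with exponent $2/(m+1)$ if $m\ge4$, and with the same exponent up to a logarithmic factor if $m=3$. For $m=2$, a second construction reaches the exponent $2/3$, up to a logarithmic factor, for Lipschitz families of problems with parameters in a Hilbert space. In each case the exponent cannot be increased. The constants depend only on $m$, and the selected solutions are minimal for every improvement set contained in the ordering cone. Under additional continuity assumptions, we obtain Levitin-Polyak and Hadamard well-posedness properties of these solutions.

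**Keywords** Set optimization · Improvement set · Hölder continuity · Selection · Levitin-Polyak well-posedness · Hadamard well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 52A20

## 1 Introduction

In set optimization the outcome of a decision is a set, and decisions are compared through an order relation between sets [16, 17]. Even when the outcomes are convex subsets of $\mathbb R^m$, such a comparison involves infinitely many scalar criteria, one for each supporting direction. This is the main obstacle to carrying quantitative results over from multiobjective optimization.

Most of the stability theory of set optimization is qualitative. Chicco et al. [7] introduced improvement sets in vector optimization. Dhingra and Lalitha [9] used them to define solutions of set optimization problems and proved lower Painlevé-Kuratowski convergence of the solution sets. Mao et al. [18] studied semicontinuity of the corresponding solution mappings. Recently, Peng et al. [19] gave conditions for the outer-continuity, outer-openness and inner-openness of solution mappings of parametric set optimization problems in Banach spaces. They proposed Hölder continuity of solutions as a question for further work.

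Well-posedness has developed along similar lines. After the work of Zhang et al. [23], Levitin-Polyak (LP) and Hadamard well-posedness were studied by Duy [11, 12] and, for improvement sets and cone-continuous objectives, in [19]. The theorems of [19] on efficient solutions assume a strict form of quasiconvexity, and they give no rate of convergence.

In vector optimization, semicontinuity of minimal points holds in great generality [2], while rates are usually derived from extra properties of the problem. Bednarczuk [3] obtained Hölder estimates from growth conditions. Uderzo [21] obtained Lipschitz lower semicontinuity of ideal efficient solutions from a slope condition, and Jiao et al. [15] obtained upper Hölder estimates under nondegeneracy at infinity. Some restriction is unavoidable, since the set of all minimal values can jump even for linear problems.

One may instead look for a single stable branch of solutions, as Han and Pang [14] did for variational inequalities. The classical model is the Steiner point, which selects a point of a convex body in a Lipschitz way. However, the Steiner point need not be minimal, and the Lipschitz constant of every selector of convex bodies grows at least like the square root of the dimension [20].

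This leads to the following question. Does every convex set optimization problem have a minimal value that varies Hölder continuously with the data, whatever the number of decision variables? If so, what is the best exponent?

We answer this question for the lower set less relation, with a restriction on the parameter space when $m=2$. We consider convex problems with a weakly compact feasible set and a Hausdorff cone-upper semicontinuous objective whose values are compact subsets of the unit ball of $\mathbb R^m$. Let $\delta$ denote the size of a small perturbation.

- One rule selects a minimal value of every such problem. The selected value moves by $O(\delta^{2/(m+1)})$ if $m\ge4$, by $O(\sqrt{\delta\log(1/\delta)})$ if $m=3$, and by $O(\sqrt\delta)$ if $m=2$ (Theorem 3.2). Rules with these moduli pass arbitrarily close to any prescribed minimal value (Theorem 3.4).
- If $m=2$ and the data depend in a Lipschitz way on a parameter in a Hilbert space, there is a selection with modulus $O(\delta^{2/3}\log^{4/3}(1/\delta))$ (Theorem 3.5).
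- For every $m\ge2$, no modulus $o(\delta^{2/(m+1)})$ can be guaranteed for minimal values, even with parameters in $\ell_2$. With parameters in $\ell_1$, it cannot be guaranteed for any choice of feasible points (Theorem 4.1).

Thus, for $m\ge3$ and Banach parameter spaces, the critical exponent is $2/(m+1)$ for every improvement set contained in the cone. We know of no earlier Hölder selection theorem for exact minimal values in this generality.

The proof represents a convex set by its squared distance function on a surrounding sphere and minimizes a Dirichlet energy of that function. These functions have uniformly bounded Laplacians. Adding a linear term therefore makes the energy strictly monotone for the set order, while it remains strongly convex in the Sobolev space $H^1$.

Sect. 2 contains the definitions and the representation. In Sect. 3 we construct the selections. Sect. 4 proves the sharpness and well-posedness results, and Sect. 5 gives conclusions and the cases left open.

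## 2 Preliminaries

Throughout, $X$ is a real Banach space and $Y=\mathbb R^m$, $m\ge2$, has the Euclidean norm $|\cdot|$, closed unit ball $B$ and unit sphere $S$. We put
$$n=m-1,\qquad \alpha=\frac2{m+1}.$$
The cone $C\subseteq Y$ is closed, convex and pointed, with nonempty interior. The letter $c$ denotes positive constants that depend only on $m$ and may change from line to line. For nonempty subsets of a normed space, let
$$\operatorname{exc}(A',A)=\sup_{a\in A'}d(a,A),\qquad d_H(A,A')=\max\{\operatorname{exc}(A,A'),\operatorname{exc}(A',A)\}.$$

An improvement set is a nonempty set $E$ with $0\notin E$ and $E+C=E$. As in [19], we always require $E\subseteq C$. For $P\in\{C,E,\operatorname{int}E\}$, the lower set less relation is
$$A\le^l_P A'\iff A'\subseteq A+P.$$
Given $M\subseteq X$ and $F:M\rightrightarrows Y$, we identify the pair $p=(F,M)$ with the problem
$$\min\{F(x):x\in M\}.\tag{SOP}$$

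**Definition 2.1** [9, 17, 19] A point $\bar x\in M$ is minimal with respect to $P$ if $x\in M$ and $F(x)\le_P^lF(\bar x)$ imply $F(\bar x)\le_P^lF(x)$. For $P=C$, $E$ and $\operatorname{int}E$, such points are called *$l$-minimal*, *$E$-$l$-minimal* and *weak $E$-$l$-minimal* solutions. The last two solution sets are denoted by $E_l(F,M)$ and $W_l(F,M)$.

We call $F_C(x):=F(x)+C$ the *value* of $x$, and write $\mathcal V(p)=\{F_C(x):x\in M\}$. A point is $l$-minimal exactly when its value is not properly contained in another member of $\mathcal V(p)$. Such values are called *minimal values*, and they form the set $\operatorname{Min}(p)$.

**Proposition 2.1** *Every $l$-minimal solution belongs to $E_l(F,M)\cap W_l(F,M)$ for every improvement set $E\subseteq C$.*

*Proof* Let $P$ be $E$ or $\operatorname{int}E$, so that $P\subseteq C$ and $P+C=P$. Suppose that $\bar x$ is $l$-minimal and $F(\bar x)\subseteq F(x)+P$. Then $F_C(\bar x)\subseteq F_C(x)$, so these values coincide. Hence
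$$F(x)\subseteq F_C(\bar x)\subseteq F_C(x)+P=F_C(\bar x)+P=F(\bar x)+P.\qquad\square$$

**Definition 2.2** The problem $p=(F,M)$ is *admissible* if the following conditions hold.

(i) $M$ is nonempty, convex and weakly compact.

(ii) Each $F(x)$ is a nonempty compact subset of $B$.

(iii) $tF(x)+(1-t)F(x')\subseteq F(tx+(1-t)x')+C$ for all $x,x'\in M$ and $t\in[0,1]$.

(iv) $F$ is Hausdorff $C$-upper semicontinuous on $M$, that is, $\operatorname{exc}(F_C(x'),F_C(x))\to0$ as $x'\to x$ in norm within $M$.

**Remark 2.1** Conditions (iii) and (iv) are one-sided versions of the $C$-convexity and Hausdorff $C$-continuity used in [19]. Objectives with values in a ball of another radius are covered by rescaling.

Let $\mathcal K$ be the family of convex sets of the form $K+C$, with $K\subseteq B$ nonempty and compact. These sets are closed, and any two are within Hausdorff distance $2$. Taking $x=x'$ in (iii) shows that $\mathcal V(p)\subseteq\mathcal K$ for admissible $p$.

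We measure the distance between two admissible problems by
$$D(p,p')=\max\Big\{\sup_{A\in\mathcal V(p)}\inf_{A'\in\mathcal V(p')}\operatorname{exc}(A,A'),\ \sup_{A'\in\mathcal V(p')}\inf_{A\in\mathcal V(p)}\operatorname{exc}(A',A)\Big\}\le2 .$$
This number is small when each value of either problem is almost matched or improved by a value of the other. The two problems may have different decision spaces. If they have the same one, and $F_C$ is defined and $\ell$-Lipschitz for $d_H$ on $M\cup M'$, then
$$D\big((F,M),(F',M')\big)\le \ell\, d_H(M,M')+\sup_{x\in M'}d_H(F_C(x),F'_C(x)).\tag{2.1}$$

For $A\in\mathcal K$, define
$$g_A(\theta)=\tfrac12\,d(2\theta,A)^2,\qquad\theta\in S.$$
Observing a convex set from a surrounding sphere is a device from the approximation theory of convex bodies; see Dudley [10] and Bronshtein [6].

**Lemma 2.2** *Let $A,A',A''\in\mathcal K$ and $t\in[0,1]$.*

*(i) $\operatorname{exc}(A',A)\le\max_S(g_A-g_{A'})_+\le3\operatorname{exc}(A',A)$. In particular, $A\supseteq A'$ if and only if $g_A\le g_{A'}$, and $d_H(A,A')\le\|g_A-g_{A'}\|_\infty$.*

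*(ii) If $A\supseteq tA'+(1-t)A''$, then $g_A\le tg_{A'}+(1-t)g_{A''}$.*

*Proof* (i) Put $\eta=\operatorname{exc}(A',A)$. For $|z|=2$ we have $d(z,A)\le d(z,A')+\eta$, and both distances are at most $3$. This gives the upper bound.

For the lower bound, assume $\eta>0$ and write $A'=K'+C$ with $K'\subseteq B$ compact. Since $A+C=A$, there is $a'\in K'$ with $d(a',A)=\eta$. Let $a$ be the projection of $a'$ onto $A$, and let $u=(a'-a)/\eta$. Choose $\tau\ge1$ such that $z=a'+\tau u$ has norm $2$. As $u$ is an outer unit normal of $A$ at $a$, we have $d(z,A)=\tau+\eta$, whereas $d(z,A')\le\tau$. Thus $(g_A-g_{A'})(z/2)\ge\tau\eta\ge\eta$.

(ii) Averaging the projections of $z$ onto $A'$ and $A''$ gives $d(z,A)\le t\,d(z,A')+(1-t)\,d(z,A'')$. Now use the convexity of the square. $\square$

Integrals and $L^q$ norms on $S$ refer to the rotation invariant probability measure. For functions on $S$, the symbols $\nabla$ and $\Delta$ denote the spherical gradient and Laplacian, and $\|v\|_{H^1}^2=\int_S(|\nabla v|^2+v^2)$.

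Let $\mathcal G$ be the set of functions $g(\theta)=G(2\theta)$ on $S$, where $G\in C^1(\mathbb R^m)$ has a $1$-Lipschitz gradient and satisfies $0\le G\le9/2$ and $|\nabla G|\le3$ on $2B$.

**Lemma 2.3** *The set $\mathcal G$ is convex and compact in $C^1(S)$, and it contains $g_A$ for all $A\in\mathcal K$. Every $g\in\mathcal G$ has a weak Laplacian with $|\Delta g|\le10n$ almost everywhere, and*
$$\int_S\langle\nabla g,\nabla v\rangle=-\int_Sv\,\Delta g\qquad\text{for all }v\in C^1(S).$$

*Proof* Convexity is clear, and compactness follows from the Arzelà-Ascoli theorem. The gradient of $\frac12d(\cdot,A)^2$ is the identity minus the projection onto $A$. It is $1$-Lipschitz and has norm at most $3$ on $2B$. Hence $g_A\in\mathcal G$.

For smooth $G$ we have
$$\Delta g(\theta)=4\operatorname{tr}\big(\nabla^2G(2\theta)|_{\theta^\perp}\big)-2n\langle\nabla G(2\theta),\theta\rangle,$$
so $|\Delta g|\le4n+6n$. The general case follows by mollifying $G$ and taking a weak$^*$ limit of the Laplacians. $\square$

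For $0<\delta\le2$, put
$$\omega_m(\delta)=\begin{cases}\delta^{1/2},&m=2,\\ \big(\delta\log(10/\delta)\big)^{1/2},&m=3,\\ \delta^{2/(m+1)},&m\ge4.\end{cases}$$
We set $\omega_m(0)=0$, and $\omega_m(\delta)=\omega_m(2)$ for $\delta>2$. These functions are nondecreasing.

**Lemma 2.4** *Let $g,h\in\mathcal G$, $v=g-h$ and $s=\|v\|_\infty$.*

*(i) $s^{1+n/(2q)}\le c\|v\|_q$ for $q=1,2$.*

*(ii) If $\|v\|_{H^1}^2\le b\delta$ with $b\ge1$ and $0\le\delta\le2$, then $s\le c\sqrt b\,\omega_m(\delta)$.*

*Proof* We may assume that $v(\theta_0)=s>0$ for some $\theta_0\in S$. Along a great circle $\gamma$ of unit speed, the function $(g\circ\gamma)'=2\langle\nabla G(2\gamma),\gamma'\rangle$ is $10$-Lipschitz. So $(v\circ\gamma)'$ is $20$-Lipschitz. Since $\nabla v(\theta_0)=0$, it follows that $v\ge s/2$ on the cap with centre $\theta_0$ and geodesic radius
$$r=\sqrt{s/20}<1/2.$$
This cap has measure at least $cr^n$, which proves (i).

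For (ii), use polar coordinates $\theta=\theta_0\cos t+\xi\sin t$, where $\xi$ is a unit vector orthogonal to $\theta_0$. For $\tau\in[1,2]$,
$$s/2\le v(r,\xi)\le|v(\tau,\xi)|+\int_r^2|\nabla v(t,\xi)|\,dt.$$
Integrating in $\tau$ gives $s/2\le\int_r^2(|v|+|\nabla v|)\,dt$. Apply the Cauchy-Schwarz inequality with the weight $\sin^{n-1}t$ and average over $\xi$. We obtain
$$s^2\le c\,\|v\|_{H^1}^2\int_r^2t^{1-n}\,dt\le cb\delta\int_r^2t^{1-n}\,dt .$$

If $n=1$, the last integral is at most $2$. If $n\ge3$, it is at most $cs^{1-n/2}$, so $s^{(m+1)/2}\le cb\delta$. In both cases the assertion follows.

If $n=2$, we get $s^2\le cb\delta\log(10/s)$. This gives the assertion when $s>\delta$. When $s\le\delta$, use $\delta\le c\,\omega_3(\delta)$. $\square$

We shall also need Kirszbraun's theorem.

**Lemma 2.5** [4, Chap. 1] *Every $L$-Lipschitz map from a subset of a real Hilbert space into a real Hilbert space has an $L$-Lipschitz extension to the whole space.*

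## 3 Hölder Continuity for Selections of Minimal Values

In this section, we construct the selections and apply them to parametric problems. For an admissible problem $p=(F,M)$, define
$$U(p)=\{g\in\mathcal G:\ g\ge g_A\text{ for some }A\in\mathcal V(p)\}.$$
By Lemma 2.2 and Definition 2.2, each function $x\mapsto g_{F_C(x)}(\theta)$ is convex and lower semicontinuous on $M$. In particular, $U(p)$ is convex.

The set $U(p)$ is also compact in $C^1(S)$. Indeed, let $g$ be in its closure. For $\varepsilon>0$, the sets $\{x\in M:g_{F_C(x)}\le g+\varepsilon\}$ are nonempty, nested, closed and convex. They are therefore weakly compact and have a common point. Hence $g\in U(p)$.

Let $b\ge1$. We call $g\in U(p)$ *$b$-supported*, with *multiplier* $w\in L^\infty(S)$, if
$$\tfrac12\le w\le b\ \text{ a.e.},\qquad\int_Sw(h-g)\ge0\quad\text{for all }h\in U(p).\tag{3.1}$$

**Lemma 3.1** *Let $p,p'$ be admissible. Let $g\in U(p)$ and $g'\in U(p')$ be $b$-supported, with multipliers $w$ and $w'$. Then:*

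*(i) $g=g_A$ for a unique $A\in\operatorname{Min}(p)$;*

*(ii) $\int_S(w-w')(g-g')\le6b\,D(p,p')$.*

*Proof* (i) If $h\in U(p)$ and $h\le g$, then (3.1) and continuity force $h=g$. Hence $g=g_A$ for some $A\in\mathcal V(p)$. If $A_1\in\mathcal V(p)$ contains $A$, the same observation gives $g_{A_1}=g_A$. Lemma 2.2(i) now yields both minimality and uniqueness.

(ii) Let $\delta>D(p,p')$ and write $g'=g_{A'}$. Choose $A_1\in\mathcal V(p)$ with $\operatorname{exc}(A',A_1)\le\delta$. Then $g_{A_1}\le g'+3\delta$, so (3.1) gives
$$\int_Sw(g-g')\le\int_Sw(g_{A_1}-g')\le3b\delta.$$
Exchanging the problems gives $\int_Sw'(g'-g)\le3b\delta$. Add the two inequalities and let $\delta\downarrow D(p,p')$. $\square$

Consider the energy
$$J(g)=\int_S\Big(\tfrac12|\nabla g|^2+\tfrac12g^2+(10n+1)g\Big),\qquad g\in\mathcal G.$$
It is nonnegative, continuous and strictly convex. By Lemma 2.3, its derivative at $g$ in a direction $v\in C^1(S)$ is $\int_Sw_gv$, where
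$$w_g=10n+1+g-\Delta g.$$
With $b_0=20m$, the same lemma gives, for all $g,g'\in\mathcal G$,
$$1\le w_g\le b_0-1,\qquad\int_S(w_g-w_{g'})(g-g')=\|g-g'\|^2_{H^1}.\tag{3.2}$$

The first main result shows that minimizing this energy is a stable way to choose a minimal value.

**Theorem 3.2** *For every admissible problem $p$, the function $A\mapsto J(g_A)$ has a unique minimizer $A(p)$ on $\mathcal V(p)$, and $A(p)\in\operatorname{Min}(p)$. For all admissible $p$ and $p'$,*
$$d_H\big(A(p),A(p')\big)\le c\,\omega_m\big(D(p,p')\big).\tag{3.3}$$
*The constant $c$ depends only on $m$. In particular, it is independent of the cone and of the decision spaces.*

*Proof* The energy $J$ has a unique minimizer $g$ on the compact convex set $U(p)$. The first-order optimality condition and (3.2) show that $g$ is $b_0$-supported with multiplier $w_g$. By Lemma 3.1(i), $g=g_{A(p)}$ for some $A(p)\in\operatorname{Min}(p)$. Since $g_A\in U(p)$ for every $A\in\mathcal V(p)$, the first assertion follows.

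Lemma 3.1(ii) and (3.2) give
$$\|g_{A(p)}-g_{A(p')}\|_{H^1}^2\le6b_0\,D(p,p').$$
Now (3.3) follows from Lemmas 2.4(ii) and 2.2(i). $\square$

We denote the set of selected solutions by
$$\operatorname{Sol}(p)=\{x\in M:F_C(x)=A(p)\}.$$
It is nonempty. By Proposition 2.1, it lies in $E_l(F,M)\cap W_l(F,M)$ for every improvement set $E\subseteq C$.

**Remark 3.1** Adding two variational inequalities is the classical way to show that a Hilbert space projection depends on the set with exponent $1/2$; see [8]. Regularity of the multiplier is used in a similar way in Falk's error estimates for obstacle problems [13]. Applying the projection argument to support functions in $L^2$, and then using Vitale's comparison of metrics [22], suggests only the exponent $1/(m+1)$. The new ingredient here is the pair of properties (3.2), which combines a positive bounded multiplier with control of the $H^1$ norm.

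Now let $\Lambda$ be a metric space, $\Omega\subseteq X$, $F:\Omega\rightrightarrows Y$ and $M:\Lambda\rightrightarrows\Omega$. Following [19], consider the parametric problem
$$\min\{F(x):x\in M(\lambda)\},\qquad\lambda\in\Lambda.\tag{PSOP}$$

**Corollary 3.3** *Suppose that every $(F,M(\lambda))$ is admissible, and that $F_C$ and $M$ are Lipschitz for $d_H$ with constants $\ell$ and $\ell'$. Then there are $l$-minimal solutions $x(\lambda)$ such that*
$$d_H\big(F_C(x(\lambda)),F_C(x(\lambda'))\big)\le c\,\omega_m\big(\ell\ell'd(\lambda,\lambda')\big)\qquad\text{for all }\lambda,\lambda'\in\Lambda.$$
*They are $E$-$l$-minimal and weak $E$-$l$-minimal for every improvement set $E\subseteq C$. If also $\gamma\|x-x'\|\le d_H(F_C(x),F_C(x'))$ on $\Omega$ for some $\gamma>0$, then $\gamma\|x(\lambda)-x(\lambda')\|$ satisfies the same bound.*

*Proof* Take any $x(\lambda)\in\operatorname{Sol}(F,M(\lambda))$, and apply (2.1), (3.3) and Proposition 2.1. $\square$

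The following example explains why Theorem 3.2 concerns a selection, why it is stated for values, and why convexity is assumed.

**Example 3.1** Let $X=Y=\mathbb R^2$ and $C=\mathbb R^2_+$.

(i) Let $F(x)=\{x\}$, and let $M(\lambda)$ be the segment from $0$ to $(1/2,-\lambda)$, where $0\le\lambda\le1/2$. Every feasible point is $l$-minimal if $\lambda>0$, but only $0$ is if $\lambda=0$. So the set of all minimal values is discontinuous.

(ii) Let $F(x)=\{(x_2,x_2)\}$ and $M(\lambda)=\{(t,\lambda t):|t|\le1\}$, where $|\lambda|\le1/2$. For $\lambda\ne0$, the only $l$-minimal solution has $t=-\operatorname{sign}\lambda$. So no selection of $l$-minimal solutions is continuous in $X$.

(iii) Let $F(x)=\{x\}$ and $M(\lambda)=\{0,(\cos\lambda,\sin\lambda)\}$, which is not convex. Only the first point is $l$-minimal at $\lambda=\pi/4$, and only the second is at $\lambda=5\pi/4$. Their values never coincide, so no selection of minimal values is continuous.

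The next result shows that stable selections approximate every minimal value. It is a density statement in the spirit of the Arrow-Barankin-Blackwell theorem [1].

**Theorem 3.4** *Let $p_0$ be admissible, $A_0\in\operatorname{Min}(p_0)$ and $\eta>0$. There are a constant $c^*$ and a rule $p\mapsto A^*(p)\in\operatorname{Min}(p)$, defined for all admissible problems, such that*
$$d_H(A^*(p_0),A_0)<\eta,\qquad d_H(A^*(p),A^*(p'))\le c^*\omega_m(D(p,p')).$$

*Proof* For $T>0$, let $g_{T,p}$ be the minimizer over $U(p)$ of
$$J(g)+\frac T2\int_S(g-g_{A_0})_+^2.$$
It is $(b_0+5T)$-supported, with multiplier $w_g+T(g-g_{A_0})_+$ at $g=g_{T,p}$. The function $t\mapsto t_+$ is nondecreasing, so Lemma 3.1(ii) and (3.2) give
$$\|g_{T,p}-g_{T,p'}\|_{H^1}^2\le6(b_0+5T)D(p,p').$$
As in Theorem 3.2, each $T$ therefore defines a selection of minimal values with the required modulus.

Comparison with $g_{A_0}$ gives $\int_S(g_{T,p_0}-g_{A_0})_+^2\le2J(g_{A_0})/T$. Thus every cluster point $g$ of $g_{T,p_0}$ as $T\to\infty$ satisfies $g_A\le g\le g_{A_0}$ for some $A\in\mathcal V(p_0)$. Minimality of $A_0$ forces $A=A_0$, and so $g=g_{A_0}$. By compactness, $g_{T,p_0}\to g_{A_0}$ uniformly. It remains to take $T$ large. $\square$

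For $m=2$, the exponent $1/2$ in (3.3) is smaller than $\alpha=2/3$. We close this gap for Hilbert parameter spaces, and in particular for finitely many parameters. The proof adds a series of quadratic penalties, as in the Borwein-Preiss principle [5]. Their centres are obtained by the standard method of Lipschitz extension from a net [4].

**Theorem 3.5** *Let $m=2$, and let $\Lambda$ be a nonempty subset of a real Hilbert space. Let $p(\lambda)$, $\lambda\in\Lambda$, be admissible problems with $D(p(\lambda),p(\lambda'))\le\|\lambda-\lambda'\|$. Then there are $A_\lambda\in\operatorname{Min}(p(\lambda))$ such that*
$$d_H(A_\lambda,A_{\lambda'})\le c\,\delta^{2/3}\log^{4/3}(10/\delta)\qquad\text{whenever }0<\delta=\|\lambda-\lambda'\|\le2,$$
*where $c$ is an absolute constant.*

*Proof* **Step 1: constants.** Put $\varepsilon_j=32^{-j}$. By Lemma 2.4(i) with $n=1$ and $q=2$, there is $c_1\ge1$ such that, for $g,h\in\mathcal G$ and $j\ge1$,
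$$\|g-h\|_2\le7\varepsilon_j\quad\Longrightarrow\quad\|g-h\|_\infty\le c_116^{-j}.\tag{3.4}$$
Let $c_2=1536\,c_1b_0$, $L_0=0$ and $T_0=1$. For $j\ge1$, let
$$\kappa_j=\frac{16^j}{4c_1j^2},\qquad T_j=1+\sum_{i=1}^j\kappa_i,\qquad L_j=c_2j^22^j,\qquad\delta_j=\frac{\varepsilon_j}{L_j}.$$
We have $L_1\varepsilon_1=c_2/16$, and $\kappa_jL_{j+1}\varepsilon_{j+1}\ge c_2/(64c_1)$ for $j\ge1$. Consequently,
$$L_{j+1}\ge2L_j,\qquad T_jL_{j+1}\varepsilon_{j+1}\ge24b_0\qquad(j\ge0).\tag{3.5}$$

**Step 2: induction.** We construct maps $g_j:\Lambda\to\mathcal G$ for $j\ge0$ and $f_j:\Lambda\to\mathcal G$ for $j\ge1$ with the following properties.

(a) $g_j(\lambda)$ is $b_0$-supported, and it minimizes $J(g)+\sum_{i=1}^j\frac{\kappa_i}2\|g-f_i(\lambda)\|_2^2$ over $U(p(\lambda))$.

(b) For $j\ge1$, $f_j$ is $L_j$-Lipschitz into $L^2(S)$, and
$$\|g_j(\lambda)-f_j(\lambda)\|_2\le\|g_{j-1}(\lambda)-f_j(\lambda)\|_2\le2\varepsilon_j.$$

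(c) $\|g_j(\lambda)-g_j(\lambda')\|_2\le L_{j+1}\max\{\delta_{j+1},\|\lambda-\lambda'\|\}$.

Let $g_0(\lambda)=g_{A(p(\lambda))}$. Suppose that $j\ge1$ and the earlier maps have been constructed. Choose a maximal subset $Z\subseteq\Lambda$ whose distinct points are at distance at least $\delta_j$. By (c), $g_{j-1}$ is $L_j$-Lipschitz on $Z$. Extend this restriction by Lemma 2.5, and compose it with the $L^2$ projection onto the closed convex set $\mathcal G$. This defines $f_j$.

Every $\lambda$ is within $\delta_j$ of a point of $Z$, where $f_j$ and $g_{j-1}$ agree. Hence $\|g_{j-1}(\lambda)-f_j(\lambda)\|_2\le2L_j\delta_j=2\varepsilon_j$. Let $g_j(\lambda)$ be the minimizer in (a). Since $g_{j-1}(\lambda)$ minimizes the same functional without its last term, comparing the two minimizers gives the first inequality in (b).

We verify the remaining assertions for all $j\ge0$. By (b), for $1\le i\le j$,
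$$\|g_j(\lambda)-f_i(\lambda)\|_2\le2\varepsilon_i+4\sum_{k>i}\varepsilon_k\le3\varepsilon_i.\tag{3.6}$$
The first-order condition for $g_j(\lambda)$ is the inequality in (3.1) with
$$w_j(\lambda)=w_{g_j(\lambda)}+\sum_{i=1}^j\kappa_i\big(g_j(\lambda)-f_i(\lambda)\big).$$
By (3.4) and (3.6), the sum has supremum norm at most $\sum_i1/(4i^2)<1/2$. So (3.2) gives $1/2\le w_j(\lambda)\le b_0$, and (a) holds.

Put $\delta=\|\lambda-\lambda'\|$ and $t=\|g_j(\lambda)-g_j(\lambda')\|_2$. Lemma 3.1(ii), (3.2) and the Lipschitz bounds for the $f_i$ yield
$$T_jt^2-T_jL_j\delta t\le6b_0\delta,\qquad\text{so}\qquad t\le L_j\delta+\sqrt{6b_0\delta/T_j}.$$
Let $\delta^*=\max\{\delta,\delta_{j+1}\}$. Then $\delta\le(\delta^*)^2/\delta_{j+1}$. By (3.5), each of the two terms bounding $t$ is at most $L_{j+1}\delta^*/2$. This proves (c).

**Step 3: the limit.** By (b), $g_j(\lambda)$ converges in $L^2$ to a function $g(\lambda)$, which belongs to the compact set $U(p(\lambda))$. For each $\lambda$, a subsequence of $w_j(\lambda)$ converges weakly in $L^2$. Passing to the limit in (3.1) shows that $g(\lambda)$ is $b_0$-supported. By Lemma 3.1(i), $g(\lambda)=g_{A_\lambda}$ with $A_\lambda\in\operatorname{Min}(p(\lambda))$.

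Suppose that $\delta_{j+1}<\delta\le\delta_j$. From (3.6) and (b),
$$\|g(\lambda)-g(\lambda')\|_2\le6\varepsilon_j+L_j\delta\le7\varepsilon_j.$$
Hence $d_H(A_\lambda,A_{\lambda'})\le c_116^{-j}$ by (3.4) and Lemma 2.2(i). Moreover, $j\le\log(1/\delta)$, and so
$$64^{-j}=64c_2(j+1)^2\delta_{j+1}\le c\,\delta\log^2(10/\delta).$$
Since $16^{-j}=(64^{-j})^{2/3}$, the estimate follows. For $\delta_1<\delta\le2$, it follows from $d_H(A_\lambda,A_{\lambda'})\le2$. $\square$

## 4 Sharpness and Well-posedness for Solutions

In this section, we show that the exponent $\alpha$ cannot be increased, and we derive well-posedness properties of the selected solutions.

### 4.1 Sharpness of the Hölder Exponent

The examples below have a fixed Lipschitz objective and affine constraints. They use the packing of small caps that underlies the entropy lower bound for convex bodies [6, 10].

**Theorem 4.1** *Let $m\ge2$, let $C$ be as in Sect. 2, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)/t^{\alpha}\to0$ as $t\downarrow0$. There are a compact convex set $Q\subseteq c_0$, a $2$-Lipschitz map $F:Q\rightrightarrows\mathbb R^m$, and $16$-Lipschitz maps $M_1:\ell_1\rightrightarrows Q$ and $M_2:\ell_2\rightrightarrows Q$, such that all problems $(F,M_i(\lambda))$ are admissible and the following statements hold.*

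*(a) For every choice of feasible points $x(\lambda)\in M_1(\lambda)$, there are parameters $\lambda^k\ne\mu^k$, both tending to $0$, with*
$$\frac{d_H\big(F_C(x(\lambda^k)),F_C(x(\mu^k))\big)}{\omega(\|\lambda^k-\mu^k\|)}\to\infty .$$

*(b) For every $x\in M_2(0)$, there are nonzero parameters $\lambda^k\to0$ with*
$$\frac{\inf\{d_H(F_C(x),A):A\in\operatorname{Min}(F,M_2(\lambda^k))\}}{\omega(\|\lambda^k\|)}\to\infty .$$

*Proof* **Step 1: the objective.** Since $C$ is pointed, the polar cone $C^-=\{u:\langle u,y\rangle\le0\text{ for all }y\in C\}$ has nonempty interior. Choose pairwise disjoint caps
$$O_k=\{\theta\in S:|\theta-\theta_k|<2r_k\}\subseteq C^-,\qquad k\ge1,$$
with $\theta_k\in S$ and $r_k>0$. For $s_k>0$ with $\sqrt{2s_k}<r_k$, let $\{u_j:j\in I_k\}$ be a maximal $\sqrt{2s_k}$-separated subset of the concentric cap of radius $r_k$. Its cardinality satisfies $N_k\ge a_ks_k^{-n/2}$, where $a_k>0$ does not depend on $s_k$. Thus
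$$\delta_k:=s_k/N_k\le s_k^{1/\alpha}/a_k.$$
By the assumption on $\omega$, we can fix $s_k\le2^{-k}$ so small that $N_k\ge2$ and
$$\omega(\delta_k)+\omega(2\delta_k)\le s_k/k.\tag{4.1}$$

Index the sequence spaces by the disjoint union $I$ of the finite sets $I_k$. Define
$$Q=\prod_k[0,s_k]^{I_k}\subseteq c_0(I),\qquad F(x)=\{y\in B:\langle u_j,y\rangle\le1-x_j\text{ for all }j\in I\}.$$
The set $Q$ is compact. The graph of $F$ is convex, and its values are compact and contain $\frac12B$. If $\|x-x'\|=\eta$, then $(1+2\eta)^{-1}F(x)\subseteq F(x')$. Hence $F$ is $2$-Lipschitz.

For $i\in I_k$ and $j\ne i$, we have $|u_i-u_j|^2\ge2s_k$, that is, $\langle u_i,u_j\rangle\le1-s_k$. It follows that $(1-x_j)u_j\in F(x)$. Since $u_j\in C^-$, the supremum of $\langle u_j,\cdot\rangle$ over $F_C(x)$ equals $1-x_j$. Therefore
$$d_H(F_C(x),F_C(x'))\ge\|x-x'\|\qquad\text{for all }x,x'\in Q.\tag{4.2}$$

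**Step 2: the feasible sets.** Both feasible set mappings will have the form
$$M(\lambda)=\{x\in Q:\varphi_k(\lambda,x)\ge0\text{ for all }k\}.$$
Here $\varphi_k$ is affine in $x$, involves only the coordinates of $x$ in $I_k$, and satisfies
$$|\varphi_k(\lambda,x)-\varphi_k(\lambda',x)|\le2s_k\|\lambda-\lambda'\|,\qquad\max_{x\in Q}\varphi_k(\lambda,x)\ge s_k^2/8.\tag{4.3}$$
Such sets $M(\lambda)$ are nonempty, compact and convex, so the problems are admissible.

To check the Lipschitz bound, let $x\in M(\lambda)$ and $\eta=\|\lambda-\lambda'\|$. In each block $I_k$, move $x$ the fraction $\min\{1,16\eta/s_k\}$ of the way towards a maximizer of $\varphi_k(\lambda',\cdot)$. By (4.3), the resulting point lies in $M(\lambda')$. Each coordinate moves by at most $16\eta$. Thus $M$ is $16$-Lipschitz.

**Step 3: proof of (a).** For $\lambda\in\ell_1(I)$, define $M_1$ by
$$\varphi_k(\lambda,x)=\sum_{j\in I_k}\Big[\lambda_j\Big(x_j-\frac{s_k}2\Big)-\frac{s_k}4|\lambda_j|\Big]+\frac{s_k^2}8 .$$
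The first condition in (4.3) is clear. For the second, take $x_j=s_k$ if $\lambda_j\ge0$ and $x_j=0$ otherwise.

Let $\tau\in\{-1,1\}^{I_k}$, extended by zero to $I$. The parameter $\delta_k\tau$ has norm $s_k$. Feasibility of $x(\delta_k\tau)$ gives
$$\sum_{j\in I_k}\tau_j\Big(x_j(\delta_k\tau)-\frac{s_k}2\Big)\ge\frac{N_ks_k}8 .$$
Average over all $\tau$. For some $j\in I_k$, the mean of $\tau_jx_j(\delta_k\tau)$ is at least $s_k/8$. Now pair the sign vectors that differ only in coordinate $j$. For one such pair $\tau,\tau'$, we must have
$$x_j(\delta_k\tau)-x_j(\delta_k\tau')\ge s_k/4.$$
Take $\lambda^k=\delta_k\tau$ and $\mu^k=\delta_k\tau'$. Their distance is $2\delta_k$. By (4.1) and (4.2), the quotient in (a) is at least $k/4$.

**Step 4: proof of (b).** Let $(e_j)$ be the standard basis of $\ell_2(I)$. Define $M_2$ by
$$\varphi_k(\lambda,x)=\sum_{j\in I_k}\beta_j(\lambda)x_j-\frac{s_k^2}8,\qquad\beta_j(\lambda)=\min\Big\{\frac{\delta_k}2,\|\lambda-\delta_ke_j\|\Big\}.$$
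Each $\beta_j$ is $1$-Lipschitz. For a given $\lambda$, at most one $j\in I_k$ has $\beta_j(\lambda)<\delta_k/2$. This gives the first condition in (4.3). Taking all $x_j=s_k$ gives the second, because $(N_k-1)\delta_ks_k/2\ge s_k^2/4$.

Let $x\in M_2(0)$. Since $\beta_j(0)=\delta_k/2$ for all $j\in I_k$, some $j\in I_k$ has $x_j\ge s_k/4$. Put $\lambda^k=\delta_ke_j$, so that $\beta_j(\lambda^k)=0$.

Suppose that $x'\in M_2(\lambda^k)$ has $x'_j>0$. Replacing $x'_j$ by $0$ preserves feasibility and strictly enlarges $F_C(x')$. Hence every $l$-minimal solution $x'$ at $\lambda^k$ has $x'_j=0$. By (4.1) and (4.2), the quotient in (b) is at least $k/4$. $\square$

**Remark 4.1** Part (a) applies to all feasible points, and hence to $E$-$l$-minimal and weak $E$-$l$-minimal solutions for every $E$. For $m\ge3$, weakening the solution concept therefore cannot improve the exponent in Corollary 3.3. For $m\ge4$, no modulus of smaller order than $\omega_m$ is possible. By (4.2) and the Lipschitz continuity of $F$, the same statements hold for the estimate in the decision space. Part (b) shows that the exponent in Theorem 3.5 is optimal.

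**Remark 4.2** Step 4 also works with parameters in $\mathbb R^d$. Replace the points $\delta_ke_j$ by distinct nonzero points of $\delta_k\mathbb Z^d$ with norm $O(\delta_kN_k^{1/d})$, and take the $s_k$ sufficiently small. This excludes every exponent larger than $2/\big(2+(m-1)(1-1/d)\big)$. The bound tends to $\alpha$ as $d\to\infty$. So no exponent above $\alpha$ is valid for minimal values in all finite parameter dimensions.

### 4.2 Levitin-Polyak and Hadamard Well-posedness of the Selected Solutions

The next theorem concerns sets that are almost attainable and almost as good as the selected value. It has no logarithmic factor, and it holds for every $m\ge2$.

**Theorem 4.2** *Let $p=(F,M)$ be admissible, $A'\in\mathcal K$ and $\varepsilon\ge0$. Suppose that $\operatorname{exc}(A(p),A')\le\varepsilon$, and that $\operatorname{exc}(A',F_C(x))\le\varepsilon$ for some $x\in M$. Then*
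$$d_H(A',A(p))\le c\,\varepsilon^{\alpha}.\tag{4.4}$$
*In particular, the following statements hold.*

*(a) Every admissible problem $p'$ has a minimal value within distance $c\,D(p,p')^\alpha$ of $A(p)$.*

*(b) Let $F$ be defined on $\Omega\supseteq M$, with $F_C:\Omega\to\mathcal K$ being $\ell$-Lipschitz. Let $\bar x\in\operatorname{Sol}(p)$, $e\in\operatorname{int}C$ and $\varepsilon_k>0$. If $x_k\in\Omega$ satisfies the LP conditions*
$$d(x_k,M)\le\varepsilon_k,\qquad F(x_k)\le_C^lF(\bar x)+\varepsilon_ke,$$
*then $d_H(F_C(x_k),F_C(\bar x))\le c\big((\ell+|e|)\varepsilon_k\big)^\alpha$.*

*Proof* Let $w$ be the multiplier of $g_{A(p)}$ from Theorem 3.2, and put $v=g_{A'}-g_{A(p)}$. By Lemma 2.2(i), $v\le3\varepsilon$ and $g_{F_C(x)}\le g_{A'}+3\varepsilon$. The second inequality and (3.1) give $\int_Swv\ge-3b_0\varepsilon$. Thus
$$\frac12\int_S(3\varepsilon-v)\le\int_Sw(3\varepsilon-v)\le6b_0\varepsilon.$$
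It follows that $\|v\|_1\le c\varepsilon$. Lemma 2.4(i) with $q=1$ and Lemma 2.2(i) prove (4.4).

(a) Write $p'=(F',M')$ and $\delta=D(p,p')$. If $\delta=0$, use Theorem 3.2. Otherwise, choose $A_1\in\mathcal V(p')$ with $\operatorname{exc}(A(p),A_1)\le2\delta$. The set
$$M''=\{x\in M':F'_C(x)\supseteq A_1\}=\{x\in M':g_{F'_C(x)}\le g_{A_1}\}$$
is nonempty, closed and convex. So $(F',M'')$ is admissible and has a minimal value $A'$. This value contains $A_1$ and is also minimal for $p'$. Apply (4.4) with $\varepsilon=2\delta$.

(b) We have $\operatorname{exc}(A(p),F_C(x_k))\le|e|\varepsilon_k$. Also, some $x\in M$ satisfies $d_H(F_C(x_k),F_C(x))\le2\ell\varepsilon_k$. Apply (4.4) to $A'=F_C(x_k)$. $\square$

By Theorem 4.1(b), the order of the bound in Theorem 4.2(a) is optimal for every $m\ge2$. We finish with convergence in the decision space.

**Theorem 4.3** *Let $p=(F,M)$ and $p_k=(F_k,M_k)$ be admissible, with $M,M_k\subseteq\Omega\subseteq X$. Assume that:*

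*(i) $M$ is compact and $d_H(M_k,M)\to0$;*

*(ii) $F$ is defined on $\Omega$, and $F_C:\Omega\to\mathcal K$ is continuous for $d_H$ at each point of $M$;*

*(iii) $\sup_{x\in M_k}d_H(F_k(x)+C,F_C(x))\to0$.*

*Then every sequence $x_k\in\operatorname{Sol}(p_k)$ has a subsequence converging to a point of $\operatorname{Sol}(p)$.*

*Proof* Let $\eta>0$. By (ii) and the compactness of $M$, there is $\rho>0$ such that $d_H(F_C(x),F_C(x'))\le\eta$ whenever $x\in M$, $x'\in\Omega$ and $\|x-x'\|\le\rho$. Together with (i) and (iii), this gives $D(p_k,p)\to0$. By Theorem 3.2,
$$F_k(x_k)+C=A(p_k)\to A(p).$$
By (i), a subsequence of $(x_k)$ converges to some $\bar x\in M$. Along it, $F_k(x_k)+C\to F_C(\bar x)$ by (ii) and (iii). Hence $F_C(\bar x)=A(p)$. $\square$

**Remark 4.3** Theorem 4.3 is a generalized Hadamard well-posedness property for the selected solutions. It applies to the implicit problems of [19] when the perturbed problems are admissible and satisfy (i)–(iii). The well-posedness notion in [19] concerns all $E$-$l$-minimal solutions. Restricting to $\operatorname{Sol}(p)$ removes the need for strict quasiconvexity and gives the rate (3.3) for the values.

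## 5 Conclusions

We studied convex set optimization problems in Banach spaces under the lower set less relation, with weakly compact feasible sets and Hausdorff cone-upper semicontinuous objectives having uniformly bounded compact values in $\mathbb R^m$. For $m\ge3$, the critical Hölder exponent for selecting minimal values is $2/(m+1)$. It is attained for $m\ge4$, and it is the same for every improvement set contained in the cone. For $m=2$, the critical exponent for minimal values is $2/3$ over Hilbert parameter spaces.

Several cases remain open. For $m=2$ and general Banach parameter spaces, we have shown only that the critical exponent lies between $1/2$ and $2/3$. We do not know whether the logarithmic factors for $m=2,3$ are necessary, nor the best exponent for a fixed finite number of parameters. Finally, the construction does not cover the upper set less relation, for which the convexity and the monotonicity of the distance function act in opposite directions.
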